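# Static and dynamic adversaries in finite horizon robust dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust dynamic programming lets an adversary change the transition probabilities at every epoch, although in many applications they are fixed and merely unknown. We determine how pessimistic this can be over a finite horizon, for finite time-homogeneous models with one compact ambiguity set per state-action pair. We compare two horizons $n<N$ and write $x=1-n/N$.

If a goal can be reached by epoch $n$ with probability $p$ against a static adversary, then it can be reached by epoch $N$ with probability at least $(p/2)^{1/x}$ against a dynamic one. This exponent is optimal, and for $N=2n$ we find the exact trade-off. For avoiding a hazard, in the limit of small probabilities with $x$ fixed, the optimal exponent is exponentially smaller: it lies between $\ln(1/x)-2$ and $\ln(1/x)+1$. For rewards in $[0,1]$ and equal horizons, the largest static value per period compatible with a dynamic value $v$ per period is $(1+o(1))/(e\ln(1/v))$ as $v\to0$. The bounds do not depend on the number of states. The matching examples use large state spaces.

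## 1 Introduction

This paper studies two ways of modeling ambiguity in a Markov decision process. In the *static* model an adversary selects one conditional measure for each state-action pair and keeps it. In the *dynamic* model the adversary selects again at every visit. The static model describes estimation error, and in it the decision maker can learn. The dynamic model satisfies the Rectangularity assumption of Iyengar (2004), and it is the one that robust dynamic programming (DP) solves.

Lemma 3 of Iyengar (2004) shows that a stationary policy has the same infinite horizon discounted value in both models. His Appendix A regards Rectangularity as harmless over a finite horizon when no state-action pair is revisited. However, pairs are revisited when a stationary system is run up to a deadline, as in the stopping problems of his Section 5.1. We ask how much of Lemma 3 survives a deadline.

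We consider finite models whose data do not depend on the epoch, and look for comparisons that hold uniformly over all of them. Let $n<N$, $t=n/N$ and $x=1-t$.

* **Goals.** If the dynamic probability of reaching a goal by epoch $N$ is $v$, then the static probability by epoch $n$ is at most $v^x/(x^xt^t)$. This bound is attained within a factor 2 for every $v$, and within a factor $1+o(1)$ as $v\to0$ with $t$ fixed. For $N=2n$ the exact supremum is $2\sqrt v-v$. The exponent cannot be improved even for a fixed stationary policy.
* **Rewards.** For rewards in $[0,1]$, a dynamic value $vN$ allows a static value $(1+o(1))N/(e\ln(1/v))$ as $v\to0$, and no more. Per period, the robust value can thus be exponentially smaller than the static value.
* **Hazards.** Suppose a dynamic adversary can force a failure by epoch $n$ with probability $g$. For fixed $t$ and $g\to0$, every policy then fails by epoch $N$ with probability at least $g^{1+\ln(1/x)+o(1)}$ under some static choice. The exponent is optimal up to an additive 3. An argument that uses the same static choice against all policies cannot give an exponent below $1/x-1$.

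There is some earlier work on the two models. Nilim and El Ghaoui (2005) show that with discounting the finite horizon gap decays geometrically in the horizon. Grand-Clément et al. (2023) treat long-run average reward in a fixed model. Ganguly and Ghosh (2025) give a finite horizon policy whose two values differ, and Li (2025) proves hardness results for static models with non-rectangular sets. See Suilen et al. (2024) for a survey. We are not aware of earlier sharp comparisons for undiscounted finite horizons.

Two of our tools have precedents. Li et al. (2021) and Zhang et al. (2022) compare stationary and time-dependent policies of ordinary Markov decision processes by discounting and lengthening the horizon. Theorem 1 refines that device with a Chernoff-type optimization. Our examples force a memoryless player to choose between pairs of states, as in the theory of positional games (Ohlmann, 2023). The main contributions are the matching examples and the hazard bound, which uses a family of static adversaries that the decision maker cannot tell apart in time.

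Section 2 defines the models. Section 3 treats goals and rewards, and Section 4 treats hazards. Section 5 realizes the examples with relative entropy and $\mathcal L_2$ sets. Section 6 concludes.

## 2 The two models

An ambiguous Markov decision process (AMDP) has a finite state space $\mathcal S$, an initial state $s_0$, finite action sets $\mathcal A(s)$, and nonempty compact sets $\mathcal P(s,a)$ of measures on $\mathcal S$. None of these depends on the epoch. A *kernel* $\mathbf P$ is a choice of $p_{sa}\in\mathcal P(s,a)$ for every pair. Policies $\pi$ may be randomized and history dependent.

Let $\mathcal K$ be a set of absorbing states, and let $T$ be the first epoch at which the state is in $\mathcal K$. When $\mathcal K$ is a goal or a hazard, the static values are, respectively,
$$\hat v_n=\sup_\pi\inf_{\mathbf P}\Pr{}^{\pi,\mathbf P}(T\le n),\qquad \hat h_n=\inf_\pi\sup_{\mathbf P}\Pr{}^{\pi,\mathbf P}(T\le n).$$

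In the dynamic model the adversary's choice may depend on the history. The dynamic values are given by the robust Bellman recursion (Iyengar, 2004, Theorems 1 and 2). They equal 1 on $\mathcal K$. Off $\mathcal K$ we have $v_0=h_0=0$ and
$$v_k(s)=\max_a\min_{p\in\mathcal P(s,a)}\mathbf E^p[v_{k-1}],\qquad h_k(s)=\min_a\max_{p\in\mathcal P(s,a)}\mathbf E^p[h_{k-1}].$$
We omit the argument $s_0$, and write $y_+=\max\{y,0\}$ and $y_-=(-y)_+$.

Our examples contain one kind of ambiguous state. A *junction* between states $\alpha$ and $\beta$ can be entered by an action from either of them. It leads to $\alpha$ or $\beta$ with arbitrary probabilities. A dynamic adversary can always send the system back where it came from, but a static adversary cannot. To *offer* $\beta$ at $\alpha$ means to enter the junction repeatedly, until $\beta$ is reached or a preset number of visits has been used.

**Lemma 1 (Offers)** *Consider a plan that makes at most $Q$ offers in a model with $I$ junctions, and let $\epsilon>0$. The offers can be carried out with a number of visits bounded in terms of $Q,I,\epsilon$, so that under every kernel the outcomes are within total variation $\epsilon$ of the following experiment. A relation $\to$ is drawn in advance, independently of the plan's coins, with $\alpha\to\beta$ or $\beta\to\alpha$ for each junction. An offer of $\beta$ at $\alpha$ succeeds exactly when $\alpha\to\beta$.*

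**Proof:** Fix an integer $\Lambda\ge\max\{2,2Q/\epsilon\}$. Draw $r$ uniformly from $\{1,\dots,\lceil4I/\epsilon\rceil\}$ and allow $\Lambda^{2r}$ visits per offer. The intervals $(\Lambda^{-2r-1},\Lambda^{-2r+1})$ are disjoint. Hence, with probability at least $1-\epsilon/2$, the selected interval contains none of the $2I$ junction probabilities.

Write $\alpha\to\beta$ if the junction leads to $\beta$ with probability at least $\Lambda^{-2r+1}$. At least one direction qualifies. On the event above, each offer disagrees with $\to$ with probability at most $\max\{1/\Lambda,e^{-\Lambda}\}=1/\Lambda$. ■

Thus it suffices to analyze a plan against every such relation.

## 3 Reaching a goal

For $t\in(0,1)$ and $x=1-t$, define
$$B(v,t)=\frac{v^x}{x^xt^t}\le2v^x .$$

### 3.1 A bound for all models

**Theorem 1 (Goal bound)** *Let $0<n<N$, $t=n/N$ and $v=v_N$. Then*
$$\hat v_n\le\inf_{\rho>0,\ \rho\ne1}\Big\{v\rho^{-t}+\frac{\rho^x-\rho}{1-\rho}\Big\}\le B(v,t).\tag{1}$$
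*In particular, $\hat v_n\le2\sqrt v-v$ when $N=2n$.*

**Proof:** Let $\mu=\rho^{1/N}$, $u_k=\sum_{0\le i<k}\mu^i$, and
$$\Phi(s)=\max_{0\le k\le N}u_k\big(1-v_k(s)\big).$$
If $\Phi(s)>0$, fix a maximizer $k\ge1$, and for each $a$ choose $p_{sa}$ with $\mathbf E^{p_{sa}}[v_{k-1}]\le v_k(s)$. Then
$$\mu\,\mathbf E^{p_{sa}}[\Phi]\ge(u_k-1)\big(1-v_k(s)\big)\ge\Phi(s)-1 .$$
If $\Phi(s)=0$, every choice satisfies $\mu\mathbf E^{p_{sa}}[\Phi]\ge\Phi(s)-1$. These choices define a kernel.

Let $p=\Pr(T\le n)$ under this kernel and any policy. Since $\Phi\le u_N$ and $\Phi=0$ on $\mathcal K$, iterating gives
$$u_N(1-v)\le\Phi(s_0)\le u_n+\mu^nu_N(1-p).$$
Substituting $u_n/u_N=(1-\rho^t)/(1-\rho)$ yields the first inequality in (1).

The fraction in (1) is at most $\rho^x$, and $\inf_\rho\{v\rho^{-t}+\rho^x\}=B(v,t)$. For $t=1/2$ the expression in braces is $v/r+r/(1+r)$ with $r=\sqrt\rho$. Its infimum is $2\sqrt v-v$. ■

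### 3.2 A matching example

**Theorem 2 (Sharpness for goals)** *Let $v,t\in(0,1)$, $\epsilon>0$ and $B=B(v,t)$. There are an AMDP and a horizon $N$ such that $v_N\le v$ and*
$$\hat v_{\lfloor tN\rfloor}\ge\max\Big\{v^x,\ B-\max\{v,B^2/4\}\Big\}-\epsilon .$$

The second term is $(1-o(1))B$ as $v\to0$. It equals $2\sqrt v-v$ when $t=1/2$.

**Proof:** *The model.* Choose a small $\eta>0$ such that $1/v$ is an integer power of $1+\eta$. There are *tickets* $C_\gamma$ for $\gamma\in\Gamma=\{v,v(1+\eta),\dots,1\}$, and a *road* $R_0,\dots,R_m$. Let $s_0=C_v$ and $\mathcal K=\{C_1,R_m\}$.

* At $R_j$ one can *walk* to $R_{j+1}$ along a deterministic path of $d$ periods.
* At $C_\gamma$ one can *bet* on any $\gamma'>\gamma$. This leads to $C_{\gamma'}$ with probability $\gamma/\gamma'$, and otherwise to $R_0$. One can also move directly to $R_0$.
* There is a junction between $R_j$ and $C_\gamma$ whenever $1\le j<m$ and $\gamma<1$.

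Let $N=md-1$. Suppose the dynamic adversary refuses all offers. Then the road can be entered only at $R_0$, and it is too long. Since bets are fair, $v_N\le v$.

*Prices.* Fix a relation $\to$ as in Lemma 1. For $1\le j\le m$, let $G_j$ be the least $\gamma\in\Gamma$ such that every ticket $C_{\gamma'}$ with $\gamma\le\gamma'<1$ satisfies $C_{\gamma'}\to R_i$ for some $i\ge j$. Then $G_j$ is nondecreasing and $G_m=1$. Two operations can be performed without knowing these prices.

To *buy* $j$, offer $R_{m-1},\dots,R_j$ in that order. If all offers fail, bet on the next ticket and repeat. From $C_\gamma$, this ends in $\mathcal K$ or at some $R_i$, $i\ge j$, with probability at least $\min\{1,\gamma/G_j\}$. Otherwise it ends at $R_0$.

To *sell*, offer the tickets in decreasing order. If $G_j>v$, then the ticket $G_j/(1+\eta)$ has no arrow to any $R_i$ with $j\le i<m$, so each such $R_i$ has an arrow to it. Selling at such a state therefore yields at least $G_j/(1+\eta)$.

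*Crossing the road.* Suppose $j<m$ and $G_j>v$. We claim that from $R_j$, with at most $k$ walks, one can reach $\mathcal K$ with probability at least
$$(1+\eta)^{-2}\,G_j^{(1-k/(m-j))_+}.\tag{2}$$
Let $r=m-j$. If $k\ge r$, walk. Otherwise arrange the $r$ remaining road segments in a cycle, and mark $r-k$ consecutive ones at a uniformly random position. They form at most two intervals $[a,b]$ of the road. Proceed in road order. Walk once for each unmarked segment, and for each marked interval sell and then buy $b$.

As long as the purchases succeed, the actual position is at least the scheduled one. The probability of success is therefore at least $(1+\eta)^{-2}\prod G_i/G_{i+1}$, where the product is over the marked segments. Each segment is marked with probability $(r-k)/r$, and the product over all segments is $G_j$. The arithmetic-geometric mean inequality gives (2). Note that (2) is nondecreasing in both $j$ and $k$.

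*The policy.* Fix $1\le k<m$, and put $y=\min\{k,m-k\}$ and $G=G_y$. First buy $y$.

If the purchase ends at $R_i$ with $y\le i<m$, walk once and cross with $k$ walks. Here $G_{i+1}>v$, since otherwise an earlier offer would have succeeded. If the purchase fails, which requires $G>v$, walk to $R_y$ and cross with $k-y$ walks. Apart from the factor $(1+\eta)^{-2}$, the probability of success is at least
$$\frac vG\,c(k)+\Big(1-\frac vG\Big)c(k-y),\qquad c(l)=G^{(1-l/(m-y))_+}.\tag{3}$$

We bound (3), writing $t$ for $k/m$ for the moment.

* If $t\ge1/2$, then (3) equals $a+b-ab$, with $a=v/G$ and $b=G^{x/t}$ in $[0,1]$.
* If $t<1/2$, then (3) equals $a+b-v$, with $a=vG^{-t/x}\ge v$ and $b=G\ge v$.

In both cases $a^xb^t=v^x$, so (3) is at least $\max\{a,b\}\ge v^x$. Also $a+b\ge(a/x)^x(b/t)^t=B$. This gives the bound $B-v$ in the second case. In the first case it gives $1-(1-a)(1-b)\ge1-(1-B/2)^2=B-B^2/4$.

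The policy takes at most $(k+1)d+O(1)$ periods, where the constant does not depend on $d$. For the given $t$, choose $k/m$ close to $t$ with $(k+1)/m<t$. Then take $\eta$ and the error in Lemma 1 small, and finally take $d$ large. ■

The exponent remains optimal when there are no decisions at all. This is the case of a fixed stationary policy, as in Iyengar's Lemma 3.

**Corollary 1 (Stationary policies)** *Fix $t\in(0,1)$ and $\delta>0$. For all sufficiently small $v$ there are an AMDP with one action per state and a horizon $N$ such that $v_N\le v$ and $\hat v_{\lfloor tN\rfloor}\ge v^{x+\delta}$.*

**Proof:** In the model above, fix $k,m$ with $t-\delta<k/m$ and $(k+1)/m<t$. Take $\eta\le1$ with $|\Gamma|=O(\ln(1/v))$, and let chance select each action uniformly. Then $v_N\le v$ still holds.

Given a kernel, write $\alpha\to\beta$ if the junction leads to $\beta$ with probability at least $1/2$. Consider the following path. Move from $C_v$ to the furthest $R_i$ with $C_v\to R_i$, or to $R_0$ if there is none. Walk once, so that (2) applies. Then cross with the best marking, making only the successful offers and merging the bets of each purchase into one.

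This path involves at most $m+10$ choices and at most five junction visits. Its bets all succeed with probability at least $v^{1-k/m}/4$. Its probability is therefore at least $v^{1-k/m}(\ln(1/v))^{-O(m)}$, which exceeds $v^{x+\delta}$ for small $v$. For large $d$ it ends by epoch $\lfloor tN\rfloor$. ■

### 3.3 Total reward

Suppose the rewards $r(s,a,s')$ lie in $[0,1]$ and there is no terminal reward. Let $V_N$ and $\widehat V_N$ be the dynamic and static values over $N$ periods.

**Theorem 3 (Rewards)** *Let $\Psi(v)$ be the supremum of $\widehat V_N/N$ over all AMDPs and horizons with $V_N\le vN$. Then*
$$\Psi(v)=\frac{1+o(1)}{e\ln(1/v)}\qquad\text{as }v\to0 .$$

**Proof:** Let $L=\ln(1/v)$ be large. For the lower bound, apply Theorem 2 with $x=1/L$, and pay 1 in each period spent in $\mathcal K$. Then $V_N\le vN$ and $\widehat V_N\ge xN(v^x-\epsilon)$. Hence $\Psi(v)\ge1/(eL)$.

For the upper bound, let $\lambda=L-3\ln L$ and
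$$\Phi(s)=\min_{0\le k\le N}\big\{L^2V_k(s)/N+e^{-\lambda k/N}\big\}\le1 .$$
If $\Phi(s)<1$, fix a minimizer $k\ge1$, and for each $a$ choose $p_{sa}$ with $\mathbf E^{p_{sa}}[r+V_{k-1}]\le V_k(s)$. Then
$$\mathbf E^{p_{sa}}[L^2r/N+\Phi]\le e^{\lambda/N}\Phi(s).$$
Complete the kernel arbitrarily. Let $\theta$ be the first epoch at which $\Phi=1$, truncated at $N$. Under any policy, iterating the last inequality up to $\theta$ gives
$$\frac{L^2}{N}\mathbf E\Big[\sum_{i<\theta}r_i\Big]+\mathbf E\big[e^{\lambda(1-\theta/N)};\ \theta<N\big]\le e^\lambda\Phi(s_0)\le1+\frac1L .$$
The reward from epoch $\theta$ onward is at most $N-\theta$, and $z\le e^{\lambda z}/(e\lambda)$ for all $z$. Since $L^2\ge e\lambda$, it follows that $\widehat V_N/N\le(1+1/L)/(e\lambda)$. ■

## 4 Avoiding a hazard

Discounting also gives a bound for hazards. Suppose $h_n\ge g$ and $\mu\in(0,1)$. A kernel attaining the inner optima of the discounted Bellman equation ensures $\mathbf E[\mu^T]\ge g\mu^n$ under every policy. Hence $\Pr(T\le N)\ge g\mu^n-\mu^N$, and taking $\mu^{N-n}=g/2$ gives $\hat h_N\ge(g/2)^{1/x}$. In view of Section 3 one might expect this exponent to be optimal. It is not.

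### 4.1 A bound for all models

**Theorem 4 (Hazard bound)** *Fix $t\in(0,1)$, $x=1-t$ and $\delta>0$. There is $g_0>0$, depending only on $t$ and $\delta$, such that in every AMDP with $n\le tN$ and $h_n\ge g$, where $0<g\le g_0$,*
$$\hat h_N\ge g^{\,1+\ln(1/x)+\delta}.$$

The adversary will rank states by an index that trades time against probability. When the system runs ahead of schedule, it changes the rate of exchange, but only for index values that have not yet been reached. Its play then remains consistent with a single kernel.

**Proof:** Fix $\epsilon\in(0,x/16)$, and put
$$\kappa=1-\epsilon,\quad\beta=(1-8\epsilon/x)^{-1},\quad J=\lceil2/\epsilon\rceil,\quad L=\ln(1/g),\quad\omega(y)=x+\min\{t,y_+\}.$$

*Step 1: rates of exchange.* A *schedule* is a sequence $0\le u_0\le\dots\le u_J$. It generates bits $e=(e_0,\dots,e_J)$, with partial sums $E_j$ and $E_{-1}=0$, by the rule
$$e_j=1\iff\epsilon E_{j-1}<\min\{t,\ j\epsilon-\kappa u_j\}.$$
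By induction on $j$,
$$\min\{t,j\epsilon-\kappa u_j\}\le\epsilon E_j\le\epsilon+\min\Big\{t,\ \max_{i\le j}(i\epsilon-\kappa u_i)_+\Big\}.\tag{4}$$
Below, $e$ always denotes a vector generated by a schedule. Let $\psi(w)=\int_{-\infty}^w(1-|u-1|)_+\,du$, which rises from 0 to 1 on $[0,2]$. Define
$$\sigma_e(z)=x-3\epsilon+\kappa\epsilon\sum_je_j\,\psi(z/\epsilon-j).$$
Then $x/2\le\sigma_e<1$ and $0\le\sigma_e'\le\kappa$. The derivative is $(1/\epsilon)$-Lipschitz and vanishes for $z\le0$. The bit $e_j$ affects $\sigma_e(z)$ only for $z>j\epsilon$.

Let $u\ge u_J$ and $z\le2$. Applying (4) with $j=\lfloor z/\epsilon\rfloor-2$ gives $\sigma_e(z)\ge\omega(z-\kappa u)-7\epsilon$. This inequality is immediate if $j<0$. Since $\omega\ge x$, we obtain
$$\beta\sigma_e(z)\ge(1+\epsilon)\,\omega(z-\kappa u).\tag{5}$$

*Step 2: the index.* For $\tau\in[0,t]$ and $h\in(0,1]$, put $\xi=1+(\ln h)/L\le1$. Let $Z_e(\tau,h)$ be the root $z$ of
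$$z-\sigma_e(z)\,\xi=t-\tau-(\xi_-/\epsilon)^2,\tag{6}$$
and set $Z_e(\tau,0)=-\infty$. The root exists and is unique because $D=1-\sigma_e'(z)\xi\ge\epsilon$. It satisfies
$$z\le t+\sigma_e(z)<t+1.\tag{7}$$
If $z>0$, then (6) forces $\xi>-\epsilon$. Hence $D\le1+\epsilon$ at every root. Differentiating (6), and using $D\le1+\xi_-$ for the second bound, gives
$$z_\tau=-\frac1D\le-\kappa,\qquad z_\xi=\frac{\sigma_e(z)+2\xi_-/\epsilon^2}{D}\ge\sigma_e(z).\tag{8}$$

The function $\ln z_\xi$ is locally Lipschitz in $\xi$, and its derivative is at least $-C$ for a constant $C=C(\epsilon,x)$. Indeed, the logarithm of the numerator has derivative at least $-4/(x\epsilon^2)$. The denominator varies only where $z>0$, and there $\xi$, $z_\xi$, $\sigma_e''$ and $1/D$ are bounded in terms of $\epsilon$.

Define
$$W(y)=\exp\Big(\beta L\int_0^y\frac{dw}{\omega(w)}\Big),\qquad W(-\infty)=0 .$$
We claim that for large $L$ and $u\ge u_J$,
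$$h\mapsto W\big(Z_e(\tau,h)-\kappa u\big)\quad\text{is increasing and convex on }[0,1].\tag{9}$$
This function is continuous, with derivative $\beta Wz_\xi/(\omega h)>0$ for $h>0$. By (5), (8) and $\omega'\le1$, the logarithm of this derivative has $\xi$-derivative at least
$$(\beta L-1)z_\xi/\omega-L-C\ge(1+\epsilon)(L-1)-L-C$$
almost everywhere. The right side is positive for large $L$, which proves (9).

*Step 3: the kernels.* For $s\notin\mathcal K$, each $a$, and $1\le k\le n$, fix $p_{sak}\in\mathcal P(s,a)$ with $\mathbf E^{p_{sak}}[h_{k-1}]\ge h_k(s)$. Fix $p_{sa0}$ arbitrarily. Let
$$z_e(s)=\max_{0\le k\le n}Z_e\big(k/N,h_k(s)\big),$$
and let $k_e(s)$ be the least maximizer. The kernel $\mathbf P_e$ uses $p_{sak}$ with $k=k_e(s)$.

Suppose $e$ and $e'$ agree in all bits before $j$, and $z_e(s)\le j\epsilon$. Then all the roots in the maximum agree, so
$$z_{e'}(s)=z_e(s),\qquad k_{e'}(s)=k_e(s).\tag{10}$$

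*Step 4: an adaptive adversary.* Fix a policy $\pi$. Let $e^{(-1)}$ be generated by the zero schedule. At epoch $i$, compute $z_i=z_{e^{(i-1)}}(s_i)$. Call $j$ *frozen* if $z_{i'}>j\epsilon$ for some $i'\le i$. In that case set $u_j=i'/N$ for the first such $i'$, and otherwise set $u_j=(i+1)/N$. Let $e^{(i)}$ be generated by this schedule, and draw the next state using $\mathbf P_{e^{(i)}}$.

The frozen indices form an initial segment. When $j$ becomes frozen, $u_j$ keeps the value it had in the preceding schedule. So $e^{(i-1)}$ and all later vectors agree on the bits frozen at epoch $i$. By (10), every choice made along a path agrees with the kernel of the last vector on that path. Writing $\Pr$ for the law under this adversary and summing over paths, we get
$$\Pr(T\le N)\le\sum_e\Pr{}^{\pi,\mathbf P_e}(T\le N)\le2^{J+1}\sup_{\mathbf P}\Pr{}^{\pi,\mathbf P}(T\le N).\tag{11}$$

*Step 5: the estimate.* Let $y_i=z_i-\kappa i/N$ and $M_i=W(y_{\min\{i,T\}})$. We check that $M_i$ is a submartingale. Suppose $i<T$ and $z_i>-\infty$, the other cases being trivial. Put $e=e^{(i)}$, $k=k_e(s_i)\ge1$ and $u=(i+1)/N$. Given the history and the action, (9) and then (8) and (10) give
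$$\begin{aligned}
\mathbf E[W(y_{i+1})]&\ge\mathbf E\Big[W\Big(Z_e\big(\tfrac{k-1}N,h_{k-1}(s_{i+1})\big)-\kappa u\Big)\Big]\\
&\ge W\Big(Z_e\big(\tfrac{k-1}N,h_k(s_i)\big)-\kappa u\Big)\ \ge\ W(y_i).
\end{aligned}$$
Since $Z_e(t,g)=0$, we have $y_0\ge0$, and so $\mathbf E[M_N]\ge1$. By (7),
$$M_i\le W^*:=W(t+1)=g^{-\beta(1+\ln(1/x))}.$$

Suppose $T>N$ and $z_N>-\infty$, and let $\bar y=\max_{i\le N}y_i$. Only frozen bits affect $\sigma_{e^{(N-1)}}(z_N)$, and each frozen $j$ satisfies $j\epsilon-\kappa u_j<\bar y$. By (4) and (7), $z_N\le t+x-2\epsilon+\bar y$, that is, $y_N\le\bar y-\epsilon$. Since $\omega\le1$, it follows that $M_N\le e^{-\epsilon L}\max_{i\le N}M_i$ on the event $T>N$.

Doob's inequality states that $a\Pr(\max_iM_i\ge a)\le\mathbf E[M_N]$. Integrating over $a\in[1,W^*]$ gives $\mathbf E[\max_iM_i]\le(1+\ln W^*)\mathbf E[M_N]$. Therefore
$$\mathbf E[M_N]\le W^*\Pr(T\le N)+e^{-\epsilon L}(1+\ln W^*)\,\mathbf E[M_N].$$
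For large $L$ the last coefficient is at most $1/2$, so $\Pr(T\le N)\ge1/(2W^*)$. By (11),
$$\hat h_N\ge2^{-J-2}g^{\beta(1+\ln(1/x))}.$$
The result follows by choosing $\epsilon$ small and then $g_0$ small. ■

### 4.2 A nearly matching example

**Theorem 5 (Sharpness for hazards)** *Fix $t\in(0,1)$ and $x=1-t$. For all sufficiently small $g$ there are an AMDP and a horizon $N$ such that*
$$h_{\lfloor tN\rfloor}\ge g\qquad\text{and}\qquad\hat h_N\le g^{\,\ln(1/x)-2}.$$

**Proof:** If $x>1/9$, the exponent is below 1 and a model without ambiguity suffices. So let $x\le1/9$.

*Step 1: constants.* Put $R=\lfloor x^{-1/2}\rfloor$, $k=R-2$, $x_0=x$, and $x_\nu=(R-\nu)^{-2}$ for $1\le\nu\le k$. Then $\sum_{\nu\ge1}x_\nu<0.65<t$, and
$$1+\sum_{\nu=1}^k\Big(1-\frac{x_{\nu-1}}{x_\nu}\Big)\ge1+\sum_{r=3}^R\Big(\frac2r-\frac1{r^2}\Big)>\ln\frac1x-2 .$$
Choose $0<q_\nu<1-x_{\nu-1}/x_\nu$ with $1+\sum_\nu q_\nu>\ln(1/x)-2$. Let $j_0=\lfloor(t-\epsilon)m\rfloor$, $\ell_0=m-j_0$, and $\ell_\nu=\lfloor x_\nu m\rfloor$ for $\nu\ge1$. We can fix $\epsilon>0$ so small that, for all large $m$,
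$$\sum_{\nu\ge1}\ell_\nu\le j_0,\qquad\ell_{\nu-1}+(q_\nu+\epsilon)\ell_\nu<\ell_\nu\quad(1\le\nu\le k).\tag{12}$$
Fix $g<1/4$. The integers $H,M,m,F,d$ will be chosen large, in that order. Put $N=md$ and $\theta=\ln(1/(4g))/M$. Define levels $\gamma_b=2g\,e^{b\theta/F}$ for $0\le b\le MF$, so that the top level is $1/2$.

*Step 2: the model.* There are a hazard state, an absorbing safe state, and states $(j,b)$ with *stage* $0\le j\le m$. The initial state is $(j_0,0)$. The actions at $(j,b)$ are as follows.

* *Walk*, if $j\ge1$: move to $(j-1,b)$ in $d$ periods.
* *Stop*, if $j=0$: go to the hazard with probability $\gamma_b$, and otherwise to safety.
* *Raise* to $b'>b$: go to $(j,b')$ with probability $\gamma_b/\gamma_{b'}$, and otherwise to safety.
* *Lower* to $b'<b$: go to the hazard with probability $(\gamma_b-\gamma_{b'})/(1-\gamma_{b'})$, and otherwise to $(j,b')$. This risk is at most $(b-b')\theta/F$.
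* *Concede*: move to any $(j',b')$ with $j'\le j$ and $b'\ge b$.
* *Step back*, if $j<m$: go to the hazard with probability $m^{-1/2}$, and otherwise to $(j+1,b)$.
* Enter the junction between $(j,b)$ and any other $(j',b')$.

Each of these actions, except walking, first pays a *toll*: it leads to the hazard with probability $d^{-1/2}$.

Let the dynamic adversary refuse all offers. The level, taken to be 1 at the hazard and 0 at safety, is then a submartingale that starts at $2g$. For large $d$, a system not absorbed by epoch $\lfloor tN\rfloor$ must have survived at least $\epsilon m/2$ backward steps or at least $d^{2/3}$ tolls. The probability of this is less than $g$ for large $m$ and $d$. Hence $h_{\lfloor tN\rfloor}\ge g$.

*Step 3: three operations.* Ignore the tolls for now, and fix a relation $\to$ as in Lemma 1. The plan has $k$ phases. Consider phase $\nu$, which starts at some $(j,0)$, and write $\ell=\ell_\nu$ and $q=q_\nu$. Let
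$$X_a=(j-a,0)\quad(0\le a\le\ell),\qquad Y_b=(j,b).$$
Let $f(0)=0$. For $a\ge1$, let $f(a)$ be the least $b$ with $X_a\to Y_b$, or $\infty$ if there is none. From $X_a$ one can reach any $Y_b$ with $b\ge f(a)$ by offering and conceding. For $b<f(a)$ we have $Y_b\to X_a$.

For $0\le i\le M$, let $c_i$ be the largest $a\le\ell$ such that $f\le iF$ on $\{0,\dots,a\}$. The sequence $c_i$ is nondecreasing and is determined by the relation.

* To *test* at $X_a$, $a\ge1$, offer $Y_0,Y_1,\dots$ in turn. This reveals $f(a)$. If an offer succeeds, return to $X_a$: concede if $f(a)=0$, and otherwise lower by one level and offer $X_a$. The risk is at most $\theta/F$.
* To *march* to $c_i$ from $X_a$, $a\le c_i$, walk and test repeatedly. On finding $f>iF$, step back and end the march. Otherwise end it at $X_\ell$. The march finishes at $X_{c_i}$ after at least $c_i-a$ walks.
* To *locate* from $Y_{iF}$, offer $X_1,\dots,X_\ell$ in turn, and test after each success. If $f(a)\le iF$, return to $Y_{iF}$ and continue. If $f(a)>iF$, then $a=c_i+1$; step back and finish. This reveals $c_i$. It ends at $X_{c_i}$ if $c_i<\ell$, and at $Y_{iF}$ otherwise.

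*Step 4: one phase.* In round 0, march to $c_0$. Round $i=1,\dots,M$ starts at $X_{c_{i-1}}$ and uses an independent coin.

* With probability $1-q$, march to $c_i$.
* With probability $q$, go to $Y_{(i-1)F}$, raise to $Y_{iF}$, and locate. If this reveals that $c_i-c_{i-1}>\ell/H$, make a *correction*: return to $Y_{iF}$, lower to $Y_{(i-1)F}$, locate, and march to $c_i$.

If a round ends with $c_i=\ell$, *escape*: go to $Y_{iF}$, abandon the remaining phases, and walk to stage 0. If $c_M<\ell$, walk to $X_\ell$ and begin the next phase. After the last phase, walk to stage 0 and stop.

Toss all the coins in advance. Let $U$ be the sum of $c_i-c_{i-1}$ over the rounds whose coin calls for a raise and for which $c_i-c_{i-1}\le\ell/H$. By the end of round $i$, the phase has used at least $c_i-U$ walks. We have $\mathbf E[U]\le q\ell$, and the squares of the eligible increments sum to at most $\ell^2/H$. By Hoeffding's inequality,
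$$\Pr\big(U>(q+\epsilon)\ell\big)\le e^{-2\epsilon^2H}.\tag{13}$$

Define the *slack* as $m$ minus the number of walks so far minus the current stage. It starts at $\ell_0$. Suppose it is at most $\ell_{\nu-1}$ when phase $\nu$ begins, and $U\le(q+\epsilon)\ell$.

An escape starts its final walk at stage $j$, after at least $\ell-U$ walks in the phase. By (12) the slack is then negative, so the final walk lasts beyond epoch $N$.

Without an escape, the phase ends with slack at most $\ell_{\nu-1}+U<\ell_\nu$. In that case the probability that no raise leads to safety is $(1-q+qe^{-\theta})^M$, which tends to $(4g)^q$ as $M\to\infty$.

*Step 5: the total risk.* A phase contains at most $H$ corrections, $3(M+1)$ backward steps and $3(M+1)m$ tests. Together with (13), this bounds the probability of reaching the hazard by epoch $N$ by
$$2g\prod_{\nu=1}^k(1-q_\nu+q_\nu e^{-\theta})^M+k\Big(e^{-2\epsilon^2H}+H\theta+\frac{3(M+1)}{\sqrt m}+\frac{3(M+1)m\theta}{F}\Big).$$
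The second term is made arbitrarily small by choosing $H,M,m,F$ in order. Next make the error in Lemma 1 small. The number of actions that pay a toll is now bounded independently of $d$, so the tolls are negligible for large $d$. We can thus ensure that
$$\hat h_N\le3g(4g)^{\sum_\nu q_\nu}.$$
By the choice of the $q_\nu$, this is at most $g^{\ln(1/x)-2}$ for small $g$. ■

**Remark 1** No single kernel can replace the family in Theorem 4. In the model above, consider the pairs $X=(j-\ell_0-1,0)$ and $Y=(j,MF)$ for $j=j_0,\ j_0-(\ell_0+1),\dots$, as long as $j>\ell_0$. For small $\epsilon$ and large $m$ there are at least $t/x-1$ of them.

Suppose the decision maker knows the kernel. If $X\to Y$ for some pair, walking to $X$ and offering $Y$ makes the slack negative. Otherwise $Y\to X$ for every pair, and raising to $Y$ and offering $X$ multiplies the risk by $4g$ per pair. Taking the tolls and the error in Lemma 1 small enough, the risk is $O(g^{1/x-1})$ in both cases. The logarithmic exponent is therefore due to the decision maker's ignorance of the kernel.

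## 5 Relative entropy and $\mathcal L_2$ sets

The junctions above are completely ambiguous. An arbitrarily small amount of ambiguity has the same effect.

**Corollary 2** *Fix any positive radius. The examples in Theorems 2, 3 and 5 can be chosen so that each $\mathcal P(s,a)$ is either a singleton or a relative entropy ball of that radius around a fair coin. The same holds for the weighted $\mathcal L_2$ balls of Iyengar (2004, Section 4.2).*

**Proof:** Either ball consists of measures on the two outcomes of the coin, and contains all biases in $[1/2-\rho,1/2+\rho]$ for some $\rho>0$. Replace each junction by a majority vote over an odd number $r$ of such coins, with states that record the running count. Take $\rho^{-2}\ln N\le r=O(\ln d)$.

By Hoeffding's inequality, the dynamic adversary can refuse all offers up to epoch $N$ except with probability $1/N$. This error is absorbed by starting with a slightly smaller $v$ in Theorem 2, and by the margin between $2g$ and $g$ in Theorem 5. A kernel gives each vote a fixed outcome distribution, so Lemma 1 still applies. Each visit now takes $O(\ln d)$ periods, which affects none of the time estimates for large $d$. ■

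## 6 Conclusion

Over a finite horizon, the equality of static and dynamic values is replaced by power laws that do not depend on the size of the model. For reaching a goal, the optimal exponent is $N/(N-n)$. For avoiding a rare hazard, it is $\ln(N/(N-n))+O(1)$. Read in the other direction, Theorems 1 and 4 bound how much a policy that learns a fixed kernel can gain over robust DP run with an adjusted horizon.

Some questions remain open. We have found the exact trade-off for goals only when $N=2n$, and the additive constant in the hazard exponent is undetermined. Our examples use state spaces that grow with the horizon, and they mix ambiguous and unambiguous transitions. Smaller gaps may hold for a bounded number of states, or when all transitions have the same radius of ambiguity.
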